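\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A Short Proof of a Bound on Permutation Codes]{A Short Proof of an
Upper Bound for Permutation Codes of Prime Length With Minimum Kendall
$\tau$-distance Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{94B25; 94B65}
\keywords{Permutation codes, Kendall $\tau$-distance, sphere packing bound.}

\begin{abstract}
Let $P(n,3)$ be the maximum number of permutations of $n$ symbols with pairwise
Kendall $\tau$-distance at least $3$. Abdollahi et al.\ proved that
$P(p,3)\leq (p-1)!-\lceil\frac{p}{3}\rceil+2$ for every prime $p\geq 11$. We
give a short proof, which sums a single inequality over the $p$ positions and
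yields the bound $(p-1)!-\lceil\frac{p}{3}\rceil+1$ for every prime $p\geq 5$.
The same device gives $P(p,3)\leq (p-1)!-p+1$ for every prime $p\geq 11$, which
implies the bounds that they found by computer for $p=11$, $13$ and $17$.
\end{abstract}
\maketitle

\section{Introduction}
A flash memory that uses rank modulation \cite{JMSB} stores data in the
relative order of the charges of its cells. A code for such a memory is a
permutation code (PC), that is, a non-empty subset of the set $S_n$ of
permutations of $[n]:=\{1,\ldots,n\}$. We write $\pi\in S_n$ as the word
$[\pi(1),\ldots,\pi(n)]$ and call $\pi(i)$ the symbol in position $i$. For
$1\leq i<n$, the adjacent transposition $(i,i+1)$ exchanges the symbols in
positions $i$ and $i+1$. The Kendall $\tau$-distance $d_K(\rho,\pi)$ is the
least number of such exchanges leading from $\rho$ to $\pi$. A PC whose words
are pairwise at distance at least $3$ corrects one exchange \cite{JSB}.

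Let $P(n,3)$ be the largest size of such a PC in $S_n$. Sphere packing gives
$P(n,3)\leq (n-1)!$. Edelman and White \cite{EW}, and later Buzaglo and Etzion
\cite[Corollary 2]{BE}, showed that this is strict for prime $n\geq 5$. The main
theorem of Abdollahi, Bagherian, Jafari, Khatami, Parvaresh and Sobhani (see
\cite[Corollary 3.5]{A22} or \cite[Theorem 1.1]{A23}) states that
\begin{equation}\label{target}
P(p,3)\leq (p-1)!-\Big\lceil\frac{p}{3}\Big\rceil+2\leq (p-1)!-2
\quad\text{for all primes } p\geq 11.
\end{equation}
They also treated $n=6,7,11,13,14,15$ and $17$ by computer. Table \ref{tab}
shows their bounds for primes $p\geq 11$. In \cite{P24} the same authors
obtained, for prime $p$ and $1\leq r\leq p/6$, a bound of the form
$(p-1)!-c\sqrt{K}$, where $K=\frac{(p-1)!}{p\,(p-r)!}$ and $c=c(p,r)\leq 1$ is
explicit. This is much stronger than \eqref{target} for large
$p$.\footnote{We quote the result of \cite{P24} from memory and have not
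compared our arguments with its proof. Nothing below depends on it.}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$ & $11$ & $13$ & $17$ & prime $p\geq 19$\\
\hline
\cite{BE,EW} & $10!-1$ & $12!-1$ & $16!-1$ & $(p-1)!-1$\\
\hline
\cite{A22,A23} & $10!-10$ & $12!-12$ & $16!-5$ & $(p-1)!-\lceil p/3\rceil+2$\\
\hline
Corollary \ref{main} & $10!-3$ & $12!-4$ & $16!-5$ &
$(p-1)!-\lceil p/3\rceil+1$\\
\hline
Theorem \ref{two} & $10!-10$ & $12!-12$ & $16!-16$ & $(p-1)!-p+1$\\
\hline
\end{tabular}
\medskip
\caption{Some upper bounds on $P(p,3)$. The entries of \cite{A22,A23} for
$p=11,13,17$ were found with integer programming software.}\label{tab}
\end{table}

The proof of \eqref{target} in \cite{A22,A23} has two parts. The first derives
a tridiagonal system of inequalities from the group algebra of $S_p$ and the
cosets of a Young subgroup. The second bounds the integer solutions of this
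system. It counts the small coordinates by a block decomposition depending on
$p$ modulo $3$, counts the maximal coordinates, and reaches a contradiction by
intersecting the two sets.

In Section 2 we obtain the system by the direct count that Buzaglo and Etzion
\cite[Section III]{BE} used for perfect codes. Our contribution, in Section 3,
is to replace the whole second part by the single inequality \eqref{key}. As in
\cite{A22}, primality enters through Wilson's theorem. The proof of
\eqref{target} consists of Lemma \ref{count}, Theorem \ref{system} and
Corollary \ref{main}. The rest of Section 3 gives stronger bounds and is not
needed for \eqref{target}. We do not reprove the separate computer results of
\cite{A22} for $n=6,7,14,15$.

\section{Preliminaries}
For a real number $t$, put $t^+:=\max\{t,0\}$ and $t^-:=\max\{-t,0\}$, so that
$t=t^+-t^-$. The only result that we use without proof is Wilson's theorem:
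$(p-1)!\equiv -1 \pmod p$ for every prime $p$.

\begin{defn}
The \emph{ball} around $\pi\in S_n$ is the $n$-element set formed by $\pi$ and
the $n-1$ words obtained from $\pi$ by one adjacent transposition. From now on,
a \emph{code} is a PC whose words are pairwise at Kendall $\tau$-distance at
least $3$. Thus the balls around distinct codewords are disjoint.
\end{defn}

\begin{lem}\label{count}
Let $C\subseteq S_n$ be a code, where $n\geq 2$, and let $x_i$ be the number of
codewords with the symbol $1$ in position $i$. Put $x_0:=x_1$ and
$x_{n+1}:=x_n$. Then
\begin{equation}\label{rows}
x_{i-1}+(n-2)x_i+x_{i+1}\leq (n-1)!\qquad\text{for all } i\in[n].
\end{equation}
\end{lem}
\begin{proof}
In the ball around a codeword, one word has the symbol $1$ moved a step to the
left (unless it was first), one has it moved a step to the right (unless it was
last), and the other words leave it in place. So the left side of \eqref{rows}
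counts the words in these disjoint balls that have $1$ in position $i$. There
are only $(n-1)!$ such words in $S_n$.
\end{proof}

\section{Results}
We first bound the integer solutions of \eqref{rows}.

\begin{thm}\label{system}
Let $p\geq 5$ be a prime, and let $x_1,\ldots,x_p$ be integers satisfying
\eqref{rows} with $n=p$, where $x_0:=x_1$ and $x_{p+1}:=x_p$. Then
\[
\sum_{i=1}^p x_i\leq (p-1)!-\Big\lceil\frac{p}{3}\Big\rceil+1.
\]
\end{thm}
\begin{proof}
By Wilson's theorem the numbers $z_i:=\frac{(p-1)!+1}{p}-x_i$ are integers, and
\eqref{rows} reads $z_{i-1}+(p-2)z_i+z_{i+1}\geq 1$. We claim that
\begin{equation}\label{key}
z_{i-1}^{+}+z_i^{+}+z_{i+1}^{+}\geq 1+3z_i^{-}\qquad\text{for all } i\in[p].
\end{equation}
If $z_i\geq 1$, then the right side is $1$ and the claim is clear. If
$z_i\leq 0$, then the left side is at least
$z_{i-1}+z_{i+1}\geq 1+(p-2)z_i^{-}\geq 1+3z_i^{-}$.

Now sum \eqref{key} over $i\in[p]$. Since $z_0=z_1$ and $z_{p+1}=z_p$, each of
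$z_1^+,\ldots,z_p^+$ occurs exactly three times on the left. Hence
\[
\frac{p}{3}\leq\sum_{i=1}^p (z_i^+-z_i^-)=(p-1)!+1-\sum_{i=1}^p x_i .
\]
The right side is an integer, so it is at least $\lceil\frac{p}{3}\rceil$.
\end{proof}

\begin{cor}\label{main}
If $p\geq 5$ is a prime, then $P(p,3)\leq (p-1)!-\lceil\frac{p}{3}\rceil+1$. In
particular, \eqref{target} holds.
\end{cor}
\begin{proof}
Apply Theorem \ref{system} to the numbers $x_1,\ldots,x_p$ of Lemma
\ref{count}, whose sum is $|C|$. For the second inequality in \eqref{target},
note that $\lceil\frac{p}{3}\rceil\geq 4$ when $p\geq 11$.
\end{proof}

\begin{rem}\label{sharp}
If every $z_i$ is $0$ or $1$, then \eqref{key} says that $\{i \mid z_i=1\}$ is
a dominating set of the path on $[p]$, and our summation is the familiar count
showing that such a set has at least $p/3$ vertices. The term $3z_i^-$ extends
this count to integers of either sign. Taking $z_i=1$ for $i\equiv 1\pmod 3$
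and $z_i=0$ for the other $i\in[p]$ gives a non-negative solution of
\eqref{rows} that attains the bound of Theorem \ref{system}. So this bound is
the exact optimum of the integer program used in \cite{A22} to prove
\eqref{target}. For $p=17$ it agrees with the value $16!-5$ computed there.
\end{rem}

To go further, we follow $r$ symbols instead of one, where $1\leq r<n$. For
perfect codes and $r<n/4$ this idea appears in \cite[Theorem 4]{BE}. In the
terms of \cite{A22}, it corresponds to the Young subgroup of shape
$(n-r,1,\ldots,1)$.

\begin{defn}
Let $\Omega$ be the set of the $n!/(n-r)!$ tuples $a=(a_1,\ldots,a_r)$ of
distinct positions. Let $X_a$ be the set of the $(n-r)!$ words having the symbol
$j$ in position $a_j$ for all $j\in[r]$. Write $a\sim b$ if $b\neq a$ and
$b=(s(a_1),\ldots,s(a_r))$ for some adjacent transposition $s$. This relation is
symmetric. Let $d_a$ be the number of $b$ with $b\sim a$. Each position is moved
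by at most two adjacent transpositions, so $d_a\leq 2r$.
\end{defn}

\begin{lem}\label{countr}
Let $C\subseteq S_n$ be a code and put $x_a:=|C\cap X_a|$. Let $u_a$ be the
number of words of $X_a$ lying in no ball around a codeword. Then
\[
(n-d_a)x_a+\sum_{b\sim a}x_b=(n-r)!-u_a\qquad\text{for all } a\in\Omega .
\]
\end{lem}
\begin{proof}
If $b\sim a$, then only one adjacent transposition takes $a$ to $b$, namely the
one exchanging $a_j$ and $b_j$ for any $j$ with $a_j\neq b_j$. So the ball
around a word of $X_a$ has one word in each $X_b$ with $b\sim a$, and its other
$n-d_a$ words lie in $X_a$. Hence both sides count the words of $X_a$ in the
disjoint balls around the codewords.
\end{proof}

\begin{thm}\label{two}
If $p\geq 11$ is a prime, then $P(p,3)\leq (p-1)!-p+1$. In particular,
$P(11,3)\leq 10!-10$, $P(13,3)\leq 12!-12$ and $P(17,3)\leq 16!-16$.
\end{thm}
\begin{proof}
Let $C\subseteq S_p$ be a code and take $r=2$, so that $d_a\leq 4$. Wilson's
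theorem gives $(p-2)!\equiv 1\pmod p$, so the numbers
$z_a:=\frac{(p-2)!-1}{p}-x_a$ are integers. By Lemma \ref{countr},
$(p-d_a)z_a+\sum_{b\sim a}z_b\geq -1$. We claim that
\[
\sum_{b\sim a}z_b^+\geq 4z_a^-\qquad\text{for all } a\in\Omega .
\]
This is clear if $z_a\geq 0$. If $z_a\leq -1$, then the left side is at least
$(p-4)z_a^- -1\geq (p-5)z_a^-\geq 4z_a^-$.

On summing over $a$, each $z_b^+$ occurs at most four times on the left. Hence
$0\leq\sum_{a}z_a=(p-1)\big((p-2)!-1\big)-|C|$, as required.
\end{proof}

For larger $r$ the triangle inequality is enough. The next proof is a
quantitative form of the diagonal dominance argument in
\cite[Section III]{BE}. In the notation of the Introduction, the term subtracted
from $(p-1)!$ is $(p-4r)K$.

\begin{thm}\label{many}
If $p$ is a prime and $r$ is an integer with $1\leq r<p/4$, then
\[
P(p,3)\leq (p-1)!-\frac{p-4r}{p}\cdot\frac{(p-1)!}{(p-r)!}.
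\]
\end{thm}
\begin{proof}
Let $C\subseteq S_p$ be a code and put $z_a:=\frac{(p-r)!}{p}-x_a$. Since $p$
does not divide $(p-r)!$, we have $|z_a|\geq 1/p$. As $u_a\geq 0$, Lemma
\ref{countr} gives
\[
u_a=\Big|(p-d_a)z_a+\sum_{b\sim a}z_b\Big|
\geq (p-d_a)|z_a|-\sum_{b\sim a}|z_b| .
\]
Summing over $a\in\Omega$, we obtain
\[
p!-p|C|=\sum_a u_a\geq\sum_a (p-2d_a)|z_a|
\geq\frac{p-4r}{p}\cdot\frac{p!}{(p-r)!}.
\]
Dividing by $p$ gives the result.
\end{proof}

\section{Conclusion}
The bound \eqref{target} follows from counting codewords by the position of one
symbol and summing the inequality \eqref{key}. For every prime $p\geq 5$ this
solves the underlying integer program exactly. Following two symbols gives
$P(p,3)\leq (p-1)!-p+1$ for every prime $p\geq 11$, so the bounds of \cite{A22}
for $p=11,13,17$ need no software. Our bounds all rely on the length being
prime, and they give no improvement for composite lengths.

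\end{document}
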